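# Exploring with Learned Features in Low-Rank MDPs: A Counterexample and a Tight Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

A natural way to explore with function approximation is to learn a representation from the available data and then plan toward whatever looks novel in it. For Low-Rank MDPs, the VoX algorithm of Mhammedi, Block, Foster and Rakhlin does this with one fit of the representation per layer. It is claimed to need polynomially many episodes without any reachability assumption.

We show that this claim is false. In a rank-4 MDP with four actions and two candidate feature maps, VoX misses a state that can be reached with probability one, unless its accuracy parameter is exponentially small in the horizon $H$.

We then determine how much refitting the approach requires. Consider algorithms that fit $d$-dimensional features at most $R$ times per layer and explore by maximizing convex functions of them. Even with unlimited exact planning, the optimal cost of exploration is $\exp(\widetilde\Theta(\min\{\sqrt H,d/R\}))$. Thus $\widetilde\Theta(d)$ fits per layer are necessary and sufficient for polynomial cost. With that many fits, we recover the coverage and the $\varepsilon^{-2}$ rate claimed for VoX, using the same oracles.

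## 1 Introduction

In a Low-Rank MDP, the transitions factor through an unknown $d$-dimensional feature map (Agarwal et al., 2020). The learner needs good features in order to explore, and exploratory data in order to learn features. Efficient algorithms alternate between the two tasks. Fitting the representation is the expensive step, since it is a non-convex and often adversarial optimization problem. This raises two questions:

1. Is it enough to fit the features once per layer?
2. If not, how does the cost of exploration depend on the number of fits?

Mhammedi, Block, Foster and Rakhlin (2023; henceforth MBFR) answer the first question positively. Their algorithm, VoX, fits a feature map at each layer and computes a barycentric spanner for it. Their conference paper assumed that every state is reachable with non-negligible probability. The main theorem of the current arXiv version drops this assumption. It asserts that VoX finds a $(\frac1{8Ad},\varepsilon)$-policy cover using $\widetilde O(A^2d^{13}H^6(d+\log(|\Phi|/\delta))/\varepsilon^2)$ episodes. This result continues to be cited as the one that removes reachability from oracle-efficient, model-free exploration (Huang and Cheng, 2026).

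**Contributions.** We answer both questions.

- **A counterexample** (Theorem 3.1). The main theorem of MBFR fails on an MDP with at most five states per layer. The failure persists however many samples the subroutines receive.
- **A lower bound** (Theorem 3.2). Consider any algorithm that makes $R$ fits per layer and explores by maximizing convex functions of the fitted features. Its cost is $2^{\Omega(\min\{\sqrt H,d/R\})}$. The bound allows any rule for choosing features from the class, exact planning, covers of any size, and pooling of data across layers.
- **A matching upper bound** (Theorem 3.3). The exponent is correct up to logarithmic factors for every $R$. Taking $R=\widetilde O(d)$ gives an oracle-efficient repair of VoX (Corollary 3.4).

| Algorithm | Fits per layer | Cost |
|---|---|---|
| VoX | $1$ | $2^{\Omega(H)}$ |
| Best plug-in algorithm | $R\le d/\sqrt H$ | $\exp(\widetilde\Theta(\sqrt H))$ |
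| Best plug-in algorithm | $d/\sqrt H\le R\ll d$ | $\exp(\widetilde\Theta(d/R))$ |
| VoX with refitting | $O(d\log(dH))$ | polynomial |

*Table 1: Worst-case cost of an $(\alpha,\frac1{16})$-policy cover, measured as the number of episodes plus $1/\alpha$. Plug-in algorithms are defined in Section 2.2.*

**Organization.** Section 2 defines the model and the class of algorithms. Section 3 discusses earlier work and states the results, and Section 4 discusses their scope. The proofs are in the appendix.

## 2 Problem Setting

### 2.1 Low-Rank MDP Model

We use the setting of MBFR. The states form layers $\mathcal X_1,\dots,\mathcal X_H$, and there are $A$ actions. From $x\in\mathcal X_h$, action $a$ leads to $x'\in\mathcal X_{h+1}$ with density $\mu^\star(x')^\top\phi_h^\star(x,a)$ with respect to a base measure, which we omit from integrals.

The learner knows a finite class $\Phi$ of maps into the unit ball of $\mathbb R^d$ that contains every $\phi^\star_h$. The normalization is $\|\int_{\mathcal X_h}f\mu^\star\|\le\sqrt d$ for all $f:\mathcal X_h\to[0,1]$. Applying it to the sets where each coordinate of $\mu^\star$ is positive or negative gives

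$$\int_{\mathcal X_h}\|\mu^\star\|\le 2d^{3/2}.\tag{1}$$

We write $d^\pi(x)$ for the occupancy density of a policy $\pi$, and $Pf(x,a)$ for the expectation of $f$ at the next state. The policy $\pi_{\rm unif}$ acts uniformly at random. The policy $\pi\circ_t\pi'$ follows $\pi$ before layer $t$ and $\pi'$ from layer $t$ on. We set $[s]_+=\max\{s,0\}$.

### 2.2 Reward-Free Exploration and Plug-In Algorithms

**Definition 2.1 (MBFR).** A set $\Psi$ of policies is an *$(\alpha,\varepsilon)$-policy cover* for layer $h$ if $\max_{\pi\in\Psi}d^\pi(x)\ge\alpha\max_\pi d^\pi(x)$ for every $x\in\mathcal X_h$ with $\max_\pi d^\pi(x)\ge\varepsilon\|\mu^\star(x)\|$.

The next definition isolates the role of representation learning by making planning free.

**Definition 2.2.** A *plug-in algorithm* keeps a pool of policies, which it can run but not inspect. The pool initially contains $\pi_{\rm unif}$ and is closed under $\pi\mapsto\pi\circ_t\pi_{\rm unif}$. The algorithm performs the following operations in any adaptive, possibly randomized, order.

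- **Sample.** Run a pool policy for one episode and observe the trajectory.
- **Fit.** Choose a layer $h$ and set $\hat\phi_h$ to any element of $\Phi$.
- **Plan.** Choose a fitted layer $h$ and a convex $g:\mathbb R^d\to\mathbb R$. An oracle finds the policy $\pi$ maximizing $\mathbb E^\pi[g(\hat\phi_h(x_h,a_h))]$ by backward induction in the true MDP, breaking ties toward the smallest action. It adds $\pi\circ_{h+1}\pi_{\rm unif}$ to the pool and reveals the exact law of $\hat\phi_h(x_h,a_h)$ under $\pi$.

The algorithm returns a subset of the pool for each layer. Only Sample operations count as episodes.

The maps in $\Phi$ are defined on an observation space that contains the states. The learner is not told which observations occur in the MDP.

Convex rewards include the linear and rectified linear rewards used to compute spanners. They also include elliptic bonuses $\|\phi\|_{\Sigma^{-1}}$ and the quadratic forms used in Frank–Wolfe methods for optimal design.

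## 3 Lower Bounds and Main Results

### 3.1 Challenges and Related Work

Low-Rank MDPs can be explored with polynomially many episodes when computation is unrestricted (Jiang et al., 2017; Chen et al., 2022). Lower bounds that apply to all algorithms are therefore polynomial (Cheng et al., 2023). The sharpest we know are those of Huang and Cheng (2026), which are tight for model-based learning. Such bounds cannot tell us whether a given way of interleaving representation learning and planning works.

Among efficient model-free methods, MOFFLE assumes reachability (Modi et al., 2024). BRIEE refits in every round and is analyzed for Block MDPs (Zhang et al., 2022). Without reachability, some states of small probability remain uncovered, and their total mass may multiply from one layer to the next. The usual defense is to compete only with *truncated* policies, which stop when they enter such states (Golowich et al., 2022; Mhammedi, Foster and Rakhlin, 2023).

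Truncation controls the comparator, but not the policies the algorithm selects. A planner that maximizes a function of learned features may seek out uncovered states precisely because the features are wrong there. This is where the proof in MBFR (Appendix G.5) breaks. It bounds the representation error under a truncated policy and under the policies of the previous cover. It then applies that bound to the new spanner policies, which need not be of either kind.

### 3.2 A Counterexample for VoX

We first recall the algorithm. VoX takes an accuracy $\varepsilon$, a confidence level $\delta$ and a sample-size multiplier $\mathfrak c$. Its spanner tolerance is $\tau=\varepsilon/(144Hd^4)$. Starting from $\Psi^{(2)}=\{\pi_{\rm unif}\}$, iteration $h=1,\dots,H-2$ has three steps:

1. Fit $\hat\phi$ with RepLearn, using layer-$h$ data collected from $\Psi^{(h)}$ with a uniform action.
2. Run RobustSpanner on $\hat\phi$ to obtain policies $\pi_1,\dots,\pi_d$.
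3. Set $\Psi^{(h+2)}=\{\pi_i\circ_{h+1}\pi_{\rm unif}\}_{i\le d}$.

**RepLearn** starts from an arbitrary map in $\Phi$. In particular, it returns that map at once if all maps in $\Phi$ agree on the sampled state-action pairs.

**RobustSpanner** maintains a matrix $W=(w_1,\dots,w_d)$, initially the identity. To *probe* column $i$, it considers both unit vectors $\theta$ orthogonal to the other columns. For each, it obtains a policy $\pi_\theta$ from a planner with reward $[\theta^\top\hat\phi]_+$. It then computes an empirical mean $m_\theta$ of $\hat\phi\,\mathbb 1\{\theta^\top\hat\phi\ge0\}$ under $\pi_\theta$.

We call $\theta^\top m_\theta\ge0$ the *score* of $\theta$. To *install* $\theta$ is to set $w_i=m_\theta+\tau\theta$ and $\pi_i=\pi_\theta$. A first pass probes each column in order and installs the direction with the larger score. The routine then sweeps through the columns, installing $\theta$ and restarting the sweep whenever

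$$\theta^\top m_\theta+\tau\ \ge\ 2|\theta^\top w_i|.\tag{2}$$

It stops after a sweep with no change.

**The planner** is PSDP. For $t=h,\dots,1$, it rolls in with a random policy from $\Psi^{(t)}$, takes a uniform action, and then follows the policy learned so far. It regresses the return on $\{\phi^\top w:\phi\in\Phi,\ \|w\|\le2\sqrt d\}$ and acts greedily. VoX uses at least $\mathfrak cH^2(36\tau)^{-2}$ episodes per regression and $\mathfrak c\log(1/\delta)(36\tau)^{-2}$ per empirical mean.

MBFR leave open the initial map and the choice among least-squares minimizers. We order $\Phi$, start RepLearn from the first map, and let regression use the first map when the maps agree on its data. All other ties may be broken arbitrarily.

**Theorem 3.1 (VoX fails without reachability).** *There is an absolute constant $C$ such that the following holds. Let $\varepsilon\in(0,1)$, and let $H$ be odd with $(3/2)^{(H-3)/2}\ge73728H/\varepsilon$. There is a Low-Rank MDP with $d=A=4$, $|\Phi|=2$ and at most five states per layer, and a state $z\in\mathcal X_H$ with $\|\mu^\star(z)\|=1$, such that:*

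1. *Some policy reaches $z$ with probability one.*
2. *For every $\delta\le1/2$ and $\mathfrak c\ge C\log H$, with probability at least $0.99$, every policy in the set $\Psi^{(H)}$ returned by VoX reaches $z$ with probability zero.*

For example, the theorem applies with $\varepsilon=0.1$ and $H=101$. The output is not an $(\alpha,\varepsilon')$-policy cover for any $\alpha>0$ and $\varepsilon'\le1$. To escape the example, VoX must be run with $\varepsilon=2^{-\Omega(H)}$, and it then uses $2^{\Omega(H)}$ episodes. Remark B.4 shows that other tie-breaking orders, and random tie-breaking, do not help.

### 3.3 The Trade-off Between Refitting and Sample Complexity

One might try to rescue VoX with a better representation learner, a better planner, or second-moment bonuses. One might also keep every policy found along the way. The next theorem shows that these changes do not suffice, even in combination.

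**Theorem 3.2 (Lower bound).** *Let $L,R\ge1$ be integers, and let $d\ge384LR$ and $H>(L+1)^2$. There is a family of Low-Rank MDPs with $A=2d$ and a common class $\Phi$ of size $(8HR)^{R+1}$ with the following property.*

*Suppose a plug-in algorithm makes at most $R$ fits per layer and uses at most $2^{L-3}$ episodes. Then for some MDP in the family, with probability at least $3/4$, its entire pool fails to be a $(2^{-L},\frac1{16})$-policy cover for layer $H$.*

Once $\min\{\sqrt H,d/R\}$ exceeds an absolute constant, $L$ can be taken proportional to it. Both terms in the minimum are attained by the following algorithm, which groups the layers into blocks.

**Algorithm 1** (parameters $L,R,\tau$). Let $h_k=1+k(L+1)$ and $\Gamma_0=\{\pi_{\rm unif}\}$. For each $k\ge0$ with $h_{k+1}\le H$, start an empty list $\Gamma_{k+1}$. At each layer $t=h_k,\dots,h_k+L-1$, perform $R$ *rounds* of two steps:

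1. Fit $\hat\phi_t$ with RepLearn, using fresh episodes from $\pi\circ_{h_k}\pi_{\rm unif}$ with $\pi$ uniform on $\Gamma_k\cup\Gamma_{k+1}$.
2. Run RobustSpanner on $\hat\phi_t$ with tolerance $\tau$, exact planning and exact means. Append the policies $\pi_i\circ_{t+1}\pi_{\rm unif}$ to $\Gamma_{k+1}$.

Return $\Psi^{(h)}=\Gamma_k$ for $h_k\le h<h_{k+1}$.

**Theorem 3.3 (Upper bound).** *Let $\varepsilon,\delta\in(0,1)$ and $R\ge1$. There is an integer $T=O(d\log(2dH/\varepsilon))$ such that the following holds with*

$$L=\min\{\lceil\sqrt H\rceil,\lceil T/R\rceil\}.$$

*With suitable parameters, Algorithm 1 is a plug-in algorithm that makes at most $R$ fits per layer. With probability at least $1-\delta$, it returns a $(\frac1{4dA^{2L}},\varepsilon)$-policy cover for every layer. The number of episodes is*

$$\mathrm{poly}(H)\cdot(2dA)^{O(L)}\cdot\widetilde O\big(\varepsilon^{-2}\log(|\Phi|/\delta)\big).$$

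When $A$ and $\log|\Phi|$ are polynomial in $d$ and $H$, Theorems 3.2 and 3.3 give the middle rows of Table 1. At the polynomial end of the trade-off, exact planning can be replaced by PSDP.

**Corollary 3.4 (VoX with refitting).** *Using the same optimization oracles as VoX and $O(d\log(2dH/\varepsilon))$ fits per layer, one can find $(\frac1{4Ad},\varepsilon)$-policy covers for all layers with probability at least $1-\delta$. The number of episodes is $\mathrm{poly}(d,A,H,\log(|\Phi|/\delta))\cdot\widetilde O(\varepsilon^{-2})$.*

These covers contain $\widetilde O(d^2)$ policies rather than $d$, and we do not claim the particular polynomial stated in MBFR.

**Analysis and proof techniques.** Both constructions use a missed state as a decoy. The learner has no data on that state, so its learned features can imitate those of a useful state. The planner visits the decoy and skips the useful state, whose descendant becomes the next decoy.

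A decoy can hide a state of *larger* probability than its own, so the missed mass grows geometrically. In Theorem 3.1, the gain comes from the factor 2 in (2). In Theorem 3.2, it comes from convexity.

The second construction also places each decoy behind a combination lock of length $L$, so that random actions rarely find it. It keeps $R+1$ decoys at each layer, and each fit exposes at most one more. The locks use $O(LR)$ dimensions. The missed mass doubles once every $L+1$ layers, so it takes $O(L^2)$ layers to grow from $2^{-L}$ to a constant. These two requirements give the terms $d/R$ and $\sqrt H$.

## 4 Discussion

For plug-in exploration, accuracy of the features under the previous cover is not enough. They must also be accurate under the policies they cause the planner to choose. In the worst case, achieving this takes about $d$ fits per layer.

Theorem 3.1 does not contradict the conference version of MBFR, which assumes reachability. It also says nothing about their earlier arXiv algorithm based on optimal design.

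Theorem 3.2 concerns a class of algorithms, as any superpolynomial lower bound in this setting must. Its proof uses decoy features that are longer than the true ones, and it does not cover clipped bonuses or learners that leave $\Phi$. In Theorem 3.1, by contrast, all features after the first layer are standard basis vectors.

Two questions remain open. Can an oracle-efficient method outside Definition 2.2 succeed with $o(d)$ fits per layer, and how few suffice? What are the exact logarithmic factors in the exponent of the trade-off?

## A Additional Related Work

**Error amplification.** Geometric growth of errors underlies lower bounds for offline RL (Wang et al., 2021) and for PSDP in agnostic RL (Krishnamurthy et al., 2025). Those examples exploit weak representation conditions, whereas ours are exactly low-rank and realizable. Deployment lower bounds (Huang et al., 2022) limit how often the data-collecting policy changes. We allow it to change in every episode and limit only changes of the features.

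**Refitting.** The idea of refitting on data from newly found policies is not ours. It is used in BRIEE and, as we recall it, in the optimal-design version of MBFR. Golowich et al. (2024) address a related difficulty in sparse linear MDPs with truncations that adapt to the algorithm's progress. Our upper bound combines this idea with the spanners of Awerbuch and Kleinberg (2008), the rectified rewards of MBFR, and the standard elliptic potential argument. The contributions here are the two constructions and the resulting trade-off.

## B Analysis: Proof of Theorem 3.1

### B.1 The Construction

Write $H=2K+1$. Since $d=4$, the tolerance is $\tau=\varepsilon/(36864H)$. Define

$$u_k=\min\{1,(\tau/2)(3/2)^{k-1}\}.$$

The assumption on $H$ says that $u_K=1$.

Layer 1 has a single state $o$. Even layers have states $o,\bot,y$. Odd layers after the first have states $o,\bot,y^3,y^4,z$. We omit the layer index from these names, and we use the counting measure as base measure.

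**The first layer.** Let $v=(\frac45,\frac35,0,0)$ and $p=(\frac35,-\frac45,0,0)$, which are orthonormal. Actions $1,2,3,4$ have features

$$v,\qquad \ell=(1-u_1)v+u_1p,\qquad e_3,\qquad e_4.$$

At layer 2, set $\mu^\star(\bot)=v$, $\mu^\star(y)=p$ and $\mu^\star(o)=e_3+e_4$. Thus action 1 leads to $\bot$, and actions 3 and 4 lead to $o$. Action 2 leads to $y$ with probability $u_1$, and otherwise to $\bot$.

**Later layers.**

| Layer | State and action | $\phi^\star$ | Next state |
|---|---|---|---|
| $2k$ | $(\bot,\cdot)$, $(o,1)$ | $e_1$ | $\bot$ |
| $2k$ | $(o,3)$, $(o,4)$ | $e_2$ | $o$ |
| $2k$ | $(o,2)$ | $e_3$ | $y^3$, $y^4$ with probability $u_{k+1}/2$ each; otherwise $\bot$ |
| $2k$ | $(y,\cdot)$ | $e_4$ | $z$ |
| $2k+1$ | $(\bot,\cdot)$, $(z,\cdot)$ | $e_1$ | $\bot$ |
| $2k+1$ | $(o,\cdot)$ | $e_2$ | $o$ |
| $2k+1$ | $(y^j,\cdot)$, $j=3,4$ | $e_j$ | $y$ |

Here $\mu^\star(x')[j]$ is the probability of $x'$ given the feature $e_j$. At every layer, $\|\sum_x f(x)\mu^\star(x)\|\le2$ for all $f$ with values in $[0,1]$. At layer $2k+1$, we have $\mu^\star(z)=e_4$ and $\max_\pi d^\pi(z)=u_k$. This proves part 1 of the theorem.

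**The feature class.** Let $\Phi=(\phi^\circ,\phi^\star)$, in this order. The decoy $\phi^\circ$ equals $\phi^\star$ except at the states $z$, where $\phi^\circ(z,1)=e_3$ and $\phi^\circ(z,a)=e_4$ for $a\ne1$.

### B.2 Behavior of the Subroutines

We prove the following invariant by induction on $h\ge2$.

> **(I)** For even $h$, some policy in $\Psi^{(h)}$ reaches $o$ at layer $h$ with probability at least $1/2$. For odd $h$, no policy in $\Psi^{(h)}$ reaches $z$ at layer $h$, and some policy reaches each of $y^3,y^4$ with probability at least $\tau/16$.

It holds for $h=2$. Consider iteration $h$, and assume (I) for all layers up to $h$. No regression input is a state $z$, so the two maps agree on all of these inputs. Hence RepLearn returns $\phi^\circ$, and every PSDP regression uses $\phi^\circ$.

Let $\kappa=\tau/100$. We condition on the following events for the first 16 planner calls and empirical means of each iteration. The proof will show that there are no further calls.

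- Each $m_\theta$ is within $\kappa$ of its expectation in every coordinate.
- In each regression at layer 1 or an even layer, every feature vector $\phi^\star(o,a)$ occurs. The average return $\bar Q_a$ over samples with this feature vector is within $\kappa/H$ of its expectation.
- In each regression at an odd layer $t\ge3$, both $y^3$ and $y^4$ occur.

By (I) and $|\Psi^{(t)}|\le4$, each pair $(o,a)$ has sampling probability at least $1/32$, and each $y^j$ has sampling probability at least $\tau/64$. Samples with the same feature vector have the same return distribution, supported in $[0,1]$. We apply the Chernoff and Hoeffding bounds conditionally on the past. When $\mathfrak c\ge C\log H$, the probability that any of these $O(H^2)$ events fails is at most $0.01$.

**Lemma B.1.** *For $h=1$, PSDP is exactly optimal for every $\theta$. For $h\ge2$ and $\theta=e_i$, it is $2\kappa$-optimal.*

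*Proof.* We first show that the fitted value at $(o,a)$ equals $\bar Q_a$, at layer 1 and at even layers. It suffices to find a feasible $w$ that reproduces the average return for every observed feature vector. At even layers, the features are basis vectors, so some $w\in[0,1]^4$ does this. At layer 1, take

$$w=\bar Q_1v+\Big(\bar Q_1+\frac{\bar Q_2-\bar Q_1}{u_1}\Big)p+\bar Q_3e_3+\bar Q_4e_4.$$

If $h=1$, then $|\bar Q_2-\bar Q_1|\le\|\ell-v\|=\sqrt2u_1$. If $h>1$, this difference is at most $u_1+2\kappa/H\le2u_1$. In both cases $\|w\|^2\le12<(2\sqrt d)^2$, so $w$ is feasible.

For $h=1$, the returns are noiseless, which proves the first claim.

Now let $h\ge2$ and $\theta=e_i$, so the reward is $\phi^\circ[i]$. If $h$ is odd, the regression at layer $h$ is noiseless and sees both $y^3$ and $y^4$. It therefore gives $w[j]=\mathbb 1\{j=i\}$ for $j=3,4$, and the action chosen at $z$ is optimal. At $o$, in layer 1 and in even layers, the greedy action loses at most $2\kappa/H$. Everywhere else, the action does not affect the return. Summing over layers with the performance difference identity proves the second claim. ∎

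### B.3 Creating and Amplifying the Missed State

**Lemma B.2 (First iteration).** *At $h=1$, RobustSpanner returns the actions $1,1,3,4$.*

*Proof.* For column 1, the direction $e_1$ has score $4/5$, attained only by action 1, while $-e_1$ has score zero. So $w_1=v+\tau e_1$.

The normal for column 2 is proportional to $q=(-\frac35,\frac45+\tau,0,0)$. Using $u_1=\tau/2$, we compute

$$q^\top v=0.6\tau,\qquad q^\top\ell=0.1\tau-0.7\tau^2\in(0,0.6\tau).$$

Action 1 is therefore chosen again, and $w_2=v+\tau q/\|q\|$. Columns 3 and 4 become $(1+\tau)e_3$ and $(1+\tau)e_4$.

In the sweep, the normals for columns 2, 3 and 4 are unchanged. For each of them, $|\theta^\top w_i|$ equals the best score plus $\tau$, so (2) fails.

For column 1, $\theta$ lies in the span of $e_1,e_2$ and is orthogonal to $w_2$. Its score is at most

$$\max\{\|v-w_2\|,\|\ell-w_2\|\}\le\tau+\sqrt2u_1<2\tau.$$

Computing the area spanned by $w_1$ and $w_2$ in two ways gives

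$$|\theta^\top w_1|=\frac{q^\top w_2}{\|w_2\|}\ge\frac{1.6\tau}{1+\tau}>1.5\tau.$$

So (2) fails for column 1 as well. ∎

Action 2 is never selected and action 3 is, so (I) holds for layer 3.

Now fix $h\ge2$, and write $k=\lfloor h/2\rfloor$ and $u=u_k$. A deterministic policy can leave $o$ only once. Its mean feature $\mathbb E^\pi[\phi^\circ(x_h,a_h)]$ is therefore one of the following vectors.

- For even $h$: $b_1=e_1$, $b_2=e_2$, $b_3=e_3$, or $b_4=(1-u)e_1+ue_4$.
- For odd $h$: $b_1=e_1$, $b_2=e_2$, $b_j=(1-u)e_1+ue_j$ for $j=3,4$, or
$$b^\star=(1-u_{k+1})e_1+\tfrac12u_{k+1}(e_3+e_4).$$

For odd $h$, the vectors $b_3$ and $b_4$ come from visiting the decoy $z$. Only policies with mean $b^\star$ visit $y^3$ or $y^4$ at layer $h$.

**Lemma B.3 (Later iterations).** *At $h\ge2$, RobustSpanner returns policies with mean features $b_1,b_2,b_3,b_4$.*

*Proof.* Since $u_{k+1}/2\le3u/4$, the vector $b_i$ uniquely maximizes coordinate $i$, by a margin of at least $u/4\ge\tau/8>2\kappa$. By Lemma B.1, PSDP with $\theta=e_i$ returns a policy with mean $b_i$.

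By induction over the first pass, the normals for column $i$ are $\pm e_i$. The direction $-e_i$ has score zero. The direction $e_i$ has a score $s_i$ with $|s_i-b_i[i]|\le\kappa$, so $s_i>0$. Thus

$$w_i=(1-s_i)e_1+(s_i+\tau)e_i.$$

Here $s_1=s_2=1$, and $s_3=1$ when $h$ is even.

It remains to show that the sweep changes nothing. For $i\ge2$, the normals are still $\pm e_i$ and every score is at most $s_i+2\kappa$. Since $s_i+2\kappa+\tau<2(s_i+\tau)$, test (2) fails.

For $i=1$, the normals are $\pm\vartheta/\|\vartheta\|$, where

$$\vartheta=e_1-c_3e_3-c_4e_4,\qquad 0\le c_j=\frac{1-s_j}{s_j+\tau}\le c:=\frac1{u+0.99\tau}.$$

We have $\|\vartheta\|\le1+\sqrt2c$. Multiplying (2) by $\|\vartheta\|$ turns its right side into $2(1+\tau)$.

For the positive sign, $u\ge\tau/2$ shows that the left side becomes at most

$$1+\tau+\sqrt2c\tau\le1+\tau+\frac{\sqrt2}{1.49}<2+\tau.$$

For the negative sign, every mean feature $b$ in the list above satisfies $c_3b[3]+c_4b[4]\le1.5uc$. For even $h$, this uses $c_3=0$. The left side therefore becomes at most

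$$c(1.5u+2\kappa)+\tau+\sqrt2c\tau\le\tau+\frac{1.5u+1.44\tau}{u+0.99\tau}\le1.5+\tau.$$

So (2) fails for both signs. ∎

**Concluding the proof.** The policy with mean $b_2$ is at $o$ at layer $h+1$ with probability one. If $h$ is even, it is also at $o$ at layer $h+2$.

If $h$ is odd, a uniform action at layer $h+1$ takes it to each of $y^3,y^4$ with probability at least $u_1/8=\tau/16$. Moreover, no selected policy visits $y^3$ or $y^4$ at layer $h$, so none can reach $z$ at layer $h+2$.

This proves (I) for layer $h+2$. At layer $H$, it gives part 2 of the theorem. ∎

**Remark B.4 (Tie-breaking).** Let $z$ be observed with one of $M$ labels, fixed by the instance. Let $\Phi$ have one map per label, correct on that label and equal to the decoy on the others. Any fixed initial map and order on $\Phi$ then select a decoy for all but two labels. Uniformly random tie-breaking selects a decoy with probability $1-1/M$ on each of the $O(H^2)$ occasions. The same proof therefore applies with $M=\mathrm{poly}(H)$.

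## C Analysis: Proof of Theorem 3.2

### C.1 The Construction

The process starts at a *hub*. From the hub at each layer $t$, there are $R+1$ *tracks*, indexed by $(t,r)$. Each track consists of $L$ lock states followed by an *end state* at layer $t+L+1$, and is cut off at the horizon. There is also an absorbing *sink*. The transitions are as follows.

- At the hub, action 2 leads to the next hub. Action $2+r$ enters track $(t,r)$ with probability $u_{t,r}$, and otherwise leads to the sink.
- At a lock state, action 2 advances along the track.
- Every other state-action pair leads to the sink.

The entry probabilities are

$$u_{t,r}=U_t\Big(1-\frac{r-1}{2R}\Big),\qquad U_t=\min\big\{1,\,2^{\lfloor(t-1)/(L+1)\rfloor-L}\big\}.$$

They decrease strictly in $r$, from $U_t$ to $U_t/2$. Also $U_t=2^{-L}$ for $t\le L+1$, and $U_{t+L+1}\le2U_t$ for all $t$.

The *type* of a state is hub, sink, or the pair consisting of its position on a track and its index $r$. There are $D=2+(L+1)(R+1)\le d/64$ types, which we identify with coordinates of $\mathbb R^d$.

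Let $\phi^\star(x,a)$ be $1/8$ times the probability vector of the next type, and let $\mu^\star(x)=8e_{{\rm type}(x)}$. The normalization holds because $8\sqrt D\le\sqrt d$. At the sink and at end states, the true feature is $b:=e_{\rm sink}/8$.

The MDPs in the family differ only in labels. Let $M=8HR$. The end state with index $r$ at layer $h$ is observed as $(h,r,I_{h,r})$, where $I_{h,r}\in[M]$. We draw all labels independently and uniformly.

Let $v_1,\dots,v_{2d}$ be the vertices of the unit $\ell_1$ ball $B_1$. For $J\in[M]^{R+1}$, let $\phi_J$ agree with $\phi^\star$ away from end observations, and set

$$\phi_J((h,r,i),a)=\begin{cases}b,&i=J_r,\\ v_a,&i\ne J_r.\end{cases}$$

The class $\Phi=\{\phi_J\}$ is realizable, since $J=(I_{h,r})_r$ gives the true features at layer $h$.

### C.2 One Decoy Hides All Other Tracks

**Lemma C.1.** *Let $h>L+1$ and $\hat\phi_h=\phi_J$, and suppose that $s=\min\{r:J_r\ne I_{h,r}\}$ exists. For any convex $g$, the planned policy does one of three things:*

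1. *It always plays action 1.*
2. *It plays action 2 at the hub in every layer up to $h$.*
3. *It follows track $(h-L-1,s)$ to its end state, which we call its* target.

*Its actions on the states it visits, and the revealed law, depend only on $g$, $h$ and $s$.*

*Proof.* All features lie in $B_1$. If $g$ is constant on $B_1$, all actions tie and the first case occurs.

Otherwise, let $G=\max_{B_1}g=\max_ag(v_a)$. A non-constant convex function cannot attain its maximum at an interior point, so $g<G$ on the interior of $B_1$. In particular, $g(b)<G$.

Let $u^\star=u_{h-L-1,s}$. Following track $(h-L-1,s)$ and playing a maximizing action at its end has value

$$V=g(b)+u^\star(G-g(b)).$$

Any other end state at layer $h$ on which $\phi_J$ is wrong has index $r>s$. Its entry probability is smaller, so visiting it has value below $V$.

Consider any remaining deterministic policy that plays an action other than 2 at a hub by layer $h$. Its layer-$h$ feature has law $(1-u)\delta_b+u\delta_y$ or $\delta_{(1-u)b+uy}$. Here $y=e_i/8$ for some $i$, and $0\le u\le U_h\le4u^\star$.

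The point $y'=4y-3b$ has $\|y'\|_1\le7/8$, so $g(y')<G$. Since $y=\frac14y'+\frac34b$, convexity bounds the value of this policy by

$$g(b)+\frac u4\big(g(y')-g(b)\big)<V.$$

Only the second and third cases can therefore be optimal. Their values depend only on $g,h,s$. The tie-breaking rule fixes the choice between them, the action at the target, and the action at the sink. ∎

### C.3 Concluding the Proof

Plans at layers $h\le L+1$ do not depend on the labels and have no target. We define two kinds of *bad event*:

- The $r$-th fit at a layer $h>L+1$ selects $\phi_J$ with $J_r=I_{h,r}$.
- An episode visits an end state that is not the target of the planned policy from which it derives. For $\pi_{\rm unif}$, any end state counts.

Before the first bad event, Lemma C.1 applies to every plan at a layer $h>L+1$. A plan that uses the $r$-th fit at that layer has $s\le r$, and $s$ is determined by $J$ and $I_{h,1},\dots,I_{h,r}$.

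**Episodes.** Consider a pool policy created before the first bad event. If it is at the hub when it begins acting uniformly, it reaches an end state with probability at most $(2d)^{-L}$.

Otherwise, it left the hub while following a planned policy. It then moved toward the sink, its target track, or a track that starts at a layer $t\le L+1$. A track of the last kind is entered with probability at most $2^{-L}$. Hence the first bad event is an episode with probability at most $2^{L-3}\cdot2^{-L}=1/8$.

**Fits.** Fix $h$ and $r\le R$. Condition on the algorithm's randomness, the randomness of the actions and of the transitions between types, and all labels except $I_{h,r}$.

Run the algorithm until the first bad event or the $r$-th fit at layer $h$, whichever comes first. During this run, plans at layer $h$ involve only $I_{h,1},\dots,I_{h,r-1}$, and their targets have index below $r$. Plans at other layers do not involve the labels of layer $h$. Whether an episode is bad depends only on the types it visits.

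It follows that neither reaching the $r$-th fit nor the map chosen there depends on $I_{h,r}$. So this fit is the first bad event with probability at most $1/M$. A union bound over $h$ and $r$ gives $HR/M=1/8$.

**The missed state.** Averaged over the labels, no bad event occurs with probability at least $3/4$. The same therefore holds for some fixed choice of labels.

Let $x^\star$ be the end state of track $(H-L-1,R+1)$. Since $H-L-1\ge L(L+1)+1$, this track starts after layer $L+1$ and has entry probability $1/2$. Thus

$$\max_\pi d^\pi(x^\star)=\tfrac12=\tfrac1{16}\|\mu^\star(x^\star)\|.$$

If no bad event occurs, every target has index at most $R$, so $x^\star$ is never a target. By the analysis of episodes above, every pool policy reaches $x^\star$ with probability at most $(2d)^{-L}<2^{-L}\cdot\frac12$. ∎

## D Analysis: Proofs of Theorem 3.3 and Corollary 3.4

### D.1 Guarantees for the Subroutines

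We use the following guarantee for RepLearn. It is Theorem F.1 of MBFR, rescaled by $\sqrt d$. It concerns a fixed data distribution and does not depend on the step discussed in Section 3.1.

**Lemma D.1 (MBFR).** *Let $\mathcal F=\{x\mapsto\max_a\theta^\top\phi(x,a):\phi\in\Phi,\ \|\theta\|\le\sqrt d\}$. Suppose RepLearn receives $\widetilde O(d^5\zeta^{-2}\log(|\Phi|/\delta))$ independent transitions, with states drawn from a fixed mixture of policies and uniform actions. With probability at least $1-\delta$, it returns $\hat\phi\in\Phi$ such that every $f\in\mathcal F$ has a vector $w_f$ with $\|w_f\|\le3d^2$ and*

$$\mathbb E\big[(w_f^\top\hat\phi-Pf)^2\big]\le\zeta^2$$

*under the data distribution.*

**Lemma D.2.** *For $\tau\le1$, RobustSpanner stops after $O(d^2\log(2/\tau))$ planner calls. Suppose each $m_\theta$ is within $\tau/2$ of its expectation in norm. Let $\sigma$ be a sub-probability measure on state-action pairs such that every call satisfies*

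$$\mathbb E^{\pi_\theta}[\theta^\top\hat\phi]_+\ge\int[\theta^\top\hat\phi]_+\,d\sigma-\tau/2.\tag{3}$$

*Then, for all $w\in\mathbb R^d$,*

$$\int w^\top\hat\phi\,d\sigma\le2\sum_{i=1}^d\mathbb E^{\pi_i}|w^\top\hat\phi|+3d\tau\|w\|.$$

*Proof.* Scores are non-negative, so each step of the first pass multiplies $|\det W|$ by at least $\tau$. Each later installation at least doubles it. Hadamard's inequality gives $|\det W|\le2^d$. So there are at most $d\log_2(2/\tau)$ later installations, and each sweep makes at most $2d$ calls.

Let $m=\int\hat\phi\,d\sigma$. In the final sweep, both normals for column $i$ satisfy

$$\theta^\top m\le\theta^\top m_\theta+\tau<2|\theta^\top w_i|.$$

Hence $m=\sum_i\beta_iw_i$ with $|\beta_i|\le2$. Finally, $|w^\top w_i|\le\mathbb E^{\pi_i}|w^\top\hat\phi|+\frac32\tau\|w\|$. ∎

### D.2 The Effect of One Block

Set $\Lambda=2A^{2L}$, and run RepLearn with $\zeta=\tau/(2dRL\Lambda A^L)$ and confidence $\delta/(HR)$. We condition on the success of all its calls.

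For a policy $\pi$, define a *truncated occupancy* $\bar d^\pi$. It evolves as $d^\pi$ does, except that at each checkpoint $h_k$ it is replaced by its pointwise minimum with $\Lambda\sum_{\pi'\in\Gamma_k}d^{\pi'}$. We will define numbers $\xi_k$ that bound the total mass removed through checkpoint $h_k$, uniformly over $\pi$. Nothing is removed at layer 1, so $\xi_0=0$.

Fix a round of block $k$ at layer $t$. Write $h=h_k$, and let $\pi_1,\dots,\pi_d$ be the policies appended in this round. For $f\in\mathcal F$ with values in $[0,1]$ on $\mathcal X_{t+1}$, define

$$e_f=|w_f^\top\hat\phi_t-Pf|,\qquad V_f(x)=\max_\pi\mathbb E^\pi[e_f(x_t,a_t)\mid x_h=x].$$

Both functions take values in $[0,4d^2]$. Replacing the maximizing policy by uniform actions loses a factor of at most $A^L$. The two lists contain at most $2dRL$ policies in total. Lemma D.1 and Jensen's inequality therefore give, for the lists at the start of the round,

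$$\sum_{\pi\in\Gamma_k\cup\Gamma_{k+1}}\mathbb E^\pi[V_f(x_h)]\le\tau/\Lambda.\tag{4}$$

The error under the *new* policies is measured by

$$\Delta=\sup_f\max_i\mathbb E^{\pi_i}[V_f(x_h)].$$

**Lemma D.3.** *Let $\tilde d^\pi$ be the occupancy of $\pi$ truncated at $h_0,\dots,h_k$ only. For every state $x$ in a layer $h'\in[h_{k+1},h_{k+2})$,*

$$\tilde d^\pi(x)\le\Lambda\sum_{i=1}^dd^{\pi_i}(x)+(10d^3\tau+2d\Delta)\|\mu^\star(x)\|.$$

*Proof.* Assume $\mu^\star(x)\ne0$, since otherwise both sides vanish. Consider the reward $\mu^\star(x)^\top\phi^\star_{h'-1}/\|\mu^\star(x)\|\in[0,1]$ at layer $h'-1$. Let $f$ be its optimal value function at layer $t+1\le h'-1$. By the low-rank structure and the normalization, $f\in\mathcal F$.

Let $\sigma$ be the layer-$t$ state-action measure of $\tilde d^\pi$. It is dominated by the true law under $\pi$, so exact planning satisfies (3). Truncation at $h$ and (4) give $\int e_f\,d\sigma\le\tau$. Also $\mathbb E^{\pi_i}[e_f]\le\Delta$ and $Pf\ge0$. By Lemma D.2,

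$$
\begin{aligned}
\frac{\tilde d^\pi(x)}{\|\mu^\star(x)\|}\le\int Pf\,d\sigma
&\le\tau+\int w_f^\top\hat\phi_t\,d\sigma\\
&\le10d^3\tau+2\sum_i\mathbb E^{\pi_i}|w_f^\top\hat\phi_t|\\
&\le10d^3\tau+2d\Delta+2\sum_i\mathbb E^{\pi_i}[Pf].
\end{aligned}
$$

Each $\pi_i$ acts uniformly in layers $t+1,\dots,h'-1$, of which there are at most $2L$. Thus $\|\mu^\star(x)\|\,\mathbb E^{\pi_i}[Pf]\le A^{2L}d^{\pi_i}(x)$, which completes the proof. ∎

Let $\Delta_k$ be the smallest value of $\Delta$ over the rounds of block $k$. By Lemma D.3 and (1), we may take

$$\xi_{k+1}=\xi_k+2d^{3/2}(10d^3\tau+2d\Delta_k).\tag{5}$$

The mass removed earlier contributes at most $\xi_k\|\mu^\star(x)\|$ to $d^\pi(x)$. The policies of the best round therefore satisfy

$$d^\pi(x)\le\Lambda\sum_{i=1}^dd^{\pi_i}(x)+\xi_{k+1}\|\mu^\star(x)\|.$$

If $\xi_{k+1}\le\varepsilon/2$, then $\Gamma_{k+1}$ is a $(\frac1{2d\Lambda},\varepsilon)$-policy cover for all layers in $[h_{k+1},h_{k+2})$. Layers before $h_1$ are covered by $\pi_{\rm unif}$ with $\alpha=A^{-L}$. It remains to control $\Delta_k$.

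### D.3 Concluding the Proof of Theorem 3.3

**Lemma D.4.** *We always have $\Delta_k\le\tau+4d^2\xi_k$. Let $T$ be the least positive integer with $2^T\ge(1+T/\tau^2)^d$. If $RL\ge T$, then $\Delta_k\le5d^{5/2}\tau$.*

*Proof.* For the first claim, split $d^{\pi_i}$ at layer $h$ into its truncated part and a remainder of mass at most $\xi_k$. Apply (4) to the first part and $V_f\le4d^2$ to the second. This also proves the second claim when $k=0$.

For $k\ge1$, let $a_\pi=\mathbb E^\pi[\phi^\star_{h-1}(x_{h-1},a_{h-1})]$. Then

$$\mathbb E^\pi[V_f(x_h)]=a_\pi^\top b_f\ge0,\qquad b_f=\int V_f\mu^\star,\qquad \|b_f\|\le4d^{5/2}.$$

At the start of each round, set $\Sigma=\tau^2I+\sum_{\pi\in\Gamma_{k+1}}a_\pi a_\pi^\top$.

If some new policy has $\|a_{\pi_i}\|_{\Sigma^{-1}}>1$, the round more than doubles $\det\Sigma$. Initially $\det\Sigma=\tau^{2d}$. After $T$ rounds, the trace bound gives $\det\Sigma\le(\tau^2+T)^d$. By the choice of $T$, one of the first $T$ rounds has $\|a_{\pi_i}\|_{\Sigma^{-1}}\le1$ for all $i$. In that round, (4) gives

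$$a_{\pi_i}^\top b_f\le\|b_f\|_\Sigma\le\tau\|b_f\|+\sum_{\pi\in\Gamma_{k+1}}a_\pi^\top b_f\le5d^{5/2}\tau.\qquad∎$$

We now choose the parameters in two ways.

- **Long blocks.** Take $L=\lceil\sqrt H\rceil$ and one round per layer. The first bound and (5) give $\xi_{k+1}+\tau\le25d^5(\xi_k+\tau)$. There are at most $L$ blocks, so $\tau=\frac\varepsilon2(25d^5)^{-L}$ suffices.
- **Enough fits per block.** Take $\tau=\varepsilon/(80Hd^5)$. The corresponding $T$ is $O(d\log(2dH/\varepsilon))$, and is the integer in the theorem. Reduce $R$ to at most $T$, and take $L=\lceil T/R\rceil$. The second bound and (5) give $\xi_{k+1}\le\xi_k+40d^5\tau$, so every $\xi_k$ is at most $\varepsilon/2$.

Use the choice with the smaller $L$. There are at most $HR$ calls to RepLearn, and $\zeta^{-1}=4dRLA^{3L}/\tau$. Lemma D.1 then gives the stated number of episodes. ∎

### D.4 Proof of Corollary 3.4

Take $L=1$, $R=T$ and $\tau=\varepsilon/(80Hd^5)$. Replace exact means by empirical means accurate to $\tau/2$. Replace exact planning at layer $t$ by PSDP, rolling in with $\Psi^{(j)}$ at layers $j<t$ and acting greedily on the known reward $r$ at layer $t$.

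Exact planning was used only to obtain (3) for truncated occupancies, so it suffices to verify that inequality. The policies in $\Gamma_k$ act uniformly from layer $h_k$ on. Hence, at every layer $j\le t$,

$$\bar d^\pi\le A\Lambda\sum_{\pi'\in\Psi^{(j)}}d^{\pi'}.$$

Let $Q_j$ and $V_j$ be the value functions of the policy that PSDP returns, and let $\hat Q_j$ be its fitted function. Returns lie in $[0,1]$, so $Q_j$ belongs to the regression class. With $n$ samples, the standard realizable least-squares bound (MBFR, Lemma D.2) gives, with probability at least $1-\delta'$,

$$\mathbb E\Big[\max_a(\hat Q_j-Q_j)^2\Big]\le\widetilde O\big(dA(d+\log(|\Phi|/\delta'))/n\big)$$

under the roll-in distribution. Since $|\Psi^{(j)}|\le dT$, a sample size $n=\mathrm{poly}(d,A,H,\log(|\Phi|/\delta'))\cdot\widetilde O(\tau^{-2})$ ensures that

$$\int_{\mathcal X_j}\max_a|\hat Q_j-Q_j|\,\bar d^\pi\le\frac\tau{4H}\quad\text{for every }\pi.$$

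Greedy action selection and $V_{j+1}\ge0$ now imply

$$\int_{\mathcal X_j}V_j\,\bar d^\pi\ \ge\ \int_{\mathcal X_j}Q_j(x,\pi(x))\,\bar d^\pi(x)-\frac\tau{2H}\ \ge\ \int_{\mathcal X_{j+1}}V_{j+1}\,\bar d^\pi-\frac\tau{2H}.$$

Summing over $j<t$ and using $V_t=\max_ar(\cdot,a)$ proves (3). There are $\widetilde O(Hd^3)$ subroutine calls, so a union bound gives the stated confidence and sample size.

Finally, at a checkpoint we have $h'=t+2$. The last step of Lemma D.3 then loses only a factor $A$, so the covers at odd layers have $\alpha=1/(4Ad)$.

For even layers, run the algorithm again with checkpoints $h_k=2+2k$. The analysis is unchanged, because $d^\pi\le A\,d^{\pi_{\rm unif}}$ at layer 2 and so $\xi_0=0$. ∎
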